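\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{On the Random Limits of the Explicit Scheme for Set-Valued Lur'e Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the explicit sign scheme for a passive Lur'e system computes when the step size $h$ tends to zero and the feedthrough matrix $D$ is nonzero. For diagonal $D$, it converges to the solution of a different monotone inclusion. In contrast, let $D$ be any symmetric positive definite matrix whose graph has an induced path on four vertices. We construct strongly convex gradient flows with this feedthrough for which the deterministic scheme converges in law to a process driven by independent fair coins. As applications, one coordinate of a fixed system can be made to follow any Lipschitz path in an interval, up to a prescribed error, by the choice of an arbitrarily small $h$, and the Ornstein--Uhlenbeck process arises as a scaling limit.
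\end{abstract}

\section{Introduction}

Lur'e systems with a set-valued feedback describe relay control, dry friction and circuits with ideal switches (see, e.g., \cite{BT,CS}). Each step of an implicit discretization requires the solution of a variational inequality, so it is tempting to evaluate the feedback explicitly. We study this shortcut for the relay system
\begin{equation}\tag{$\mathcal L$}
\dot x=-f(x)+B\lambda,\qquad y=Cx+D\lambda,\qquad \lambda\in-{\rm Sign}(y),\qquad x(0)=x_0,
\end{equation}
where $x\in\R^N$ and $y,\lambda\in\R^m$. Khanh and Le \cite{KL} compute equilibria of such systems by resolvent methods. In their Section 6, they compare these methods with the explicit scheme
\begin{equation}\label{E}
x_{n+1}=x_n+h\big(-f(x_n)+B\lambda_n\big),\qquad \lambda_{n+1}=-{\rm sign}(Cx_n+D\lambda_n),
\end{equation}
which they describe as common practice. On a planar example with $h=0.04$, they observe that the iterates do not settle. This raises a question that does not seem to have been considered: what does (\ref{E}) compute as $h\to0$?

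For $D=0$ the answer is classical. The scheme is a perturbed Euler method and its limits solve $(\mathcal L)$ \cite{DL}. Under passivity this solution is unique, and the only defect is a chattering of vanishing amplitude \cite{AB,GY}. For $D\ne0$, the lag in $D\lambda_n$ is not a small perturbation and one cannot expect consistency. However, if $D$ is symmetric and $x_n$ is frozen, then $\lambda_n$ eventually has period one or two \cite{GO}. One might therefore expect a deterministic averaged limit.

We show that this is true for diagonal $D$ (Theorem \ref{tame}) and false in general. For \emph{every} symmetric positive definite $D$, the following occur on nonempty open sets of data, within a family in which $(\mathcal L)$ is a strongly convex gradient flow.
\begin{itemize}
\item If the graph of $D$ has an edge, the limit can oscillate forever (Corollary \ref{edge}).
\item If it has an induced path on three vertices, there can be no limit (Proposition \ref{three}).
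\item If it has an induced path on four vertices, the limit points can form a Cantor set, from which the step size selects according to the law of fair coin tossing (Theorem \ref{main}).
\end{itemize}
The last case is our main result. It includes all irreducible tridiagonal matrices of order at least four.

The closest work known to us is \cite{JKS}, where Euler steps select erratically among the sliding motions on an intersection of discontinuity surfaces. Random limits of regularized deterministic equations are also known under the name of spontaneous stochasticity (see, e.g., \cite{DMR}). In both situations the continuous problem has many solutions, whereas ours is a globally Lipschitz contracting differential equation. Noise can also be generated by a chaotic fast variable \cite{KT,MS}, whereas our scheme acts on the state by homotheties of ratio $1-h$. Our coins are the parities of the switching steps. The idea that such a parity is a fair coin goes back to Poincar\'e's method of arbitrary functions (see \cite{Keller}). The main work here is to obtain infinitely many independent coins from four relays and a single number $h$.

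Section \ref{s2} collects the notation and tools. The limits of the scheme are studied in Section \ref{s3}, and Section \ref{s4} applies the results to path tracking and diffusion limits. An explicit example is given in Section \ref{s5}, and Section \ref{s6} closes with open questions.

\section{Notation and preliminaries}\label{s2}

The map ${\rm Sign}$ is the subdifferential of $\|\cdot\|_1$, and ${\rm sign}$ is a selection of it with values in $\{-1,1\}^m$. The value chosen at a zero component plays no role below. We always take $0<h<1$ and $\lambda_0\in\{-1,1\}^m$. We write $\one=(1,\dots,1)^T$ and $\|x\|_P^2=\langle Px,x\rangle$.

Let $x^h:[0,\infty)\to\R^N$ be the piecewise linear interpolant with $x^h(nh)=x_n$. Paths carry the topology of locally uniform convergence. A \emph{limit trajectory} is a limit of $x^h$ along some sequence $h\to0$, all other data being fixed. The \emph{(lower) density} of a set of step sizes is the (lower) limit, as $H\to\infty$, of its probability when $1/h$ is uniform on $(1,H)$.

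The \emph{graph} of a symmetric matrix $D$ joins $i\ne j$ when $D_{ij}\ne0$. A path is \emph{induced} if its nonconsecutive vertices are not adjacent. For instance, every irreducible $D$ with a zero off-diagonal entry has an induced path on three vertices.

We use two standard facts from probability \cite{Bill}. The first is Weyl's criterion. Let $x_0$ be a random vector and let $\phi_k$ be random elements of $(\R/2\Z)^L$. Then $(x_0,\phi_k)$ converges in law to $(x_0,\phi)$, with $\phi$ uniform and independent of $x_0$, if
$$
\mathbb E\big[\chi(x_0)e^{i\pi\langle q,\phi_k\rangle}\big]\to0
$$
for all bounded continuous $\chi$ and all $q\in\Z^L\setminus\{0\}$. The second is Donsker's theorem: the simple random walk, rescaled by $k$ in time and by $\sqrt k$ in space, converges in law to Brownian motion.

\begin{lemma}\label{avg}
Let the sequence $(s_n)$ and the measurable function $\bar s$ be bounded by $M$, and suppose that $\|h\sum_{i<n}s_i-\int_0^{nh}\bar s\|\le Mh$ for $nh\le T$. Let $z_{n+1}=(1-h)z_n+hs_n$ and $\dot z=-z+\bar s$, with $z(0)=z_0$. Then $\|z_n-z(nh)\|=O(h)$ for $nh\le T$, with a constant depending only on $M$, $T$ and a bound for $\|z_0\|$.
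\end{lemma}
\begin{proof}
Since $z$ is Lipschitz, the error $e_n=z_n-z(nh)$ satisfies $e_n=-h\sum_{i<n}e_i+O(h)$. The discrete Gronwall inequality gives the claim.
\end{proof}

\section{Main results}\label{s3}

We work under the following strict form of the passivity condition of \cite{KL}.

\medskip
\noindent\textbf{Assumption 1:} The map $f$ is Lipschitz and $D$ is symmetric positive semidefinite. There are a symmetric positive definite $P$ and $\mu>0$ such that $PB=C^T$ and $\langle P(f(x)-f(x')),x-x'\rangle\ge\mu\|x-x'\|_P^2$ for all $x,x'$.
\medskip

We begin with two cases in which the scheme behaves well.

\begin{theorem}\label{tame}
Let Assumption 1 hold and let $h\to0$.

(i) Suppose that $D={\rm diag}(d_1,\dots,d_m)$. Let $\psi(y)=\sum_i\max\{|y_i|-d_i,0\}$, and let $\bar x$ solve $\dot{\bar x}\in-f(\bar x)-B\partial\psi(C\bar x)$, $\bar x(0)=x_0$. Then $\sup_{t\ge0}\|x^h(t)-\bar x(t)\|=O(\sqrt h)$.

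(ii) Suppose that $f(0)=0$. Then $\limsup_{n\to\infty}\|x_n\|=O(\sqrt h)$.
\end{theorem}
\begin{proof}
For small $h$, the map $I-hf$ is $(1-\mu h/2)$-Lipschitz for $\|\cdot\|_P$. Hence $x_n$ is bounded uniformly in $n$ and $h$, and $x_{n+1}-x_n=O(h)$.

(i) The operator $f+P^{-1}\partial(\psi\circ C)$ is maximal monotone and strongly monotone for the inner product given by $P$. Thus $\bar x$ exists, is unique and converges as $t\to\infty$ \cite{Brezis}.

Put $\bar\lambda_n=(\lambda_{n+1}+\lambda_{n+2})/2$. If its $i$th component is $-1$, then $(Cx_{n+1})_i\ge d_i$. If it is $1$, then $(Cx_{n+1})_i\le-d_i$. If it is $0$, then one of $(Cx_n)_i$, $(Cx_{n+1})_i$ is at least $-d_i$ and the other is at most $d_i$, so the segment between them meets $[-d_i,d_i]$. Therefore $-\bar\lambda_n\in\partial\psi(q_n)$ for some $q_n=Cx_n+O(h)$.

The points $\tilde x_n=x_n+hB(\lambda_n+\lambda_{n+1}/2)$ satisfy $\tilde x_{n+1}-\tilde x_n=h(-f(x_n)+B\bar\lambda_n)$. Let $\tilde x$ be their interpolant and $e=\tilde x-\bar x$. Write $\dot{\bar x}=-f(\bar x)+B\bar\lambda$ with $-\bar\lambda\in\partial\psi(C\bar x)$. Almost everywhere on $[nh,(n+1)h]$,
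$$
\tfrac12\tfrac{d}{dt}\|e\|_P^2\le-\mu\|e\|_P^2+\langle q_n-C\bar x,\bar\lambda_n-\bar\lambda\rangle+O(h)\le-\mu\|e\|_P^2+O(h).
$$
Since $e(0)=O(h)$, this proves (i).

(ii) With $y_n=Cx_n+D\lambda_n$, we have $\langle y_n,\lambda_n+\lambda_{n+1}\rangle=\langle y_n,\lambda_n\rangle-\|y_n\|_1\le0$. Setting $\Delta_n=\langle D\lambda_n,\lambda_n\rangle$, we obtain
$$
\langle Cx_n,\lambda_n+\lambda_{n+1}\rangle\le-\Delta_n-\langle D\lambda_n,\lambda_{n+1}\rangle\le\tfrac12(\Delta_{n+1}-\Delta_n).
$$
The points $\hat x_n=x_n+\frac h2B\lambda_n$ have increments $-hf(x_n)+\frac h2B(\lambda_n+\lambda_{n+1})$. Hence $V_n=\|\hat x_n\|_P^2-\frac h2\Delta_n$ satisfies $V_{n+1}\le V_n-2\mu h\|x_n\|_P^2+O(h^2)$. As $V_n=\|x_n\|_P^2+O(h)$, we get $\limsup V_n=O(h)$.
\end{proof}

\begin{remark}
For $d_i>0$, the true feedback $({\rm Sign}^{-1}+d_i)^{-1}$ is a saturation, and (i) says that the scheme replaces it by a relay with a dead zone. The example of \cite{KL} satisfies the hypotheses of both (i) and (ii), so the oscillation observed there vanishes with $h$. By (ii), tests whose equilibrium is the origin hide the long-time effects described below.
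\end{remark}

From now on we consider the following family.

\medskip
\noindent\textbf{Assumption 2:} $N=m$, $C=I$, $f(x)=x-b$, $B={\rm diag}(K_1,\dots,K_m)$ with $K_i>0$, and $D$ is symmetric positive definite.
\medskip

Then Assumption 1 holds with $P=B^{-1}$ and $\mu=1$. Moreover, $(\mathcal L)$ is the gradient flow, in the metric $P$, of
$$
\tfrac12\|x-b\|_P^2+\max_{\|s\|_\infty\le1}\big(\langle s,x\rangle-\tfrac12\langle Ds,s\rangle\big).
$$
This function is strongly convex with a Lipschitz gradient, and all solutions approach the unique equilibrium at rate $e^{-t}$.

Put $\sigma=(\one+\lambda)/2$, $z=(x-D\one)/2$ and $\beta=(b-D\one-B\one)/2$, and write the step number in parentheses. Then $y=2(z+D\sigma)$ and
\begin{equation}\label{z}
z_i(n+1)=(1-h)z_i(n)+h\big(\beta_i+K_i\sigma_i(n)\big).
\end{equation}
We say that relay $i$ \emph{fires} at step $n$ if $\sigma_i(n)=1$. We say that $z_i$ is \emph{confined} to an open interval if $z_i(0)$, $\beta_i$ and $\beta_i+K_i$ lie in it. This is a nonempty open condition, and it keeps $z_i(n)$ in the interval for all $n$.

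Suppose that the graph of $D$ has an induced path on $p$ vertices, and renumber them $1,\dots,p$. If $\Sigma$ is diagonal with entries $\pm1$, the substitution $(x,\lambda,b,D)\mapsto(\Sigma x,\Sigma\lambda,\Sigma b,\Sigma D\Sigma)$ preserves the form of the scheme. So we may assume that $D_{i,i+1}=-a_i<0$ for $i<p$. Set $d_i=D_{ii}$ and $a_0=a_p=0$.

We start from $\sigma(0)=0$, which fixes $\lambda_0$. For $i>p$ we confine $z_i$ to $(\sum_j|D_{ij}|,\infty)$, so that relay $i$ never fires. A relay $i\le p$ then fires at step $n+1$ if
\begin{equation}\label{rule}
z_i+d_i\sigma_i<a_{i-1}\sigma_{i-1}+a_i\sigma_{i+1}
\end{equation}
holds at step $n$, and does not fire if the opposite strict inequality holds. The case $p=3$ shows the basic mechanism.

\begin{proposition}\label{three}
Let $D$ be symmetric positive definite, with an induced path on three vertices in its graph. There are $\lambda_0$ and a nonempty open set of data $(b,B,x_0)$ as in Assumption 2 for which (\ref{E}) has exactly two limit trajectories. They tend to different points as $t\to\infty$.
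\end{proposition}
\begin{proof}
Confine $z_2$ to $(\max\{a_1,a_2\},a_1+a_2)$. Then relay 2 can fire only just after a step at which relays 1 and 3 both fire. For $i=1,3$, take $z_i(0)>0$ and $\beta_i,\beta_i+K_i\in(-d_i,0)$, in such a way that the numbers $\tau_i=\log(1-z_i(0)/\beta_i)$ are different.

Let $\eta=-\log(1-h)$. Relay $i\in\{1,3\}$ first fires at step $N_i=\lfloor\tau_i/\eta\rfloor+2$, or possibly one step earlier if $\tau_i/\eta\in\Z$. From then on $z_i\in(-d_i,0)$, and $\sigma_i$ alternates. Indeed, $\sigma_i(n)=0$ implies $\sigma_i(n+1)=1$ and $\sigma_2(n+1)=0$, and hence $\sigma_i(n+2)=0$. It also follows that $\sigma_2(n+1)=\sigma_1(n)\sigma_3(n)$.

Thus $\sigma_2$ eventually alternates if $N_1-N_3$ is even, and vanishes identically otherwise. By Lemma \ref{avg}, each parity gives one limit trajectory, on which $z_2$ tends to $\beta_2+K_2/2$ or to $\beta_2$, respectively. Finally, if $1/\eta$ is slightly larger than $j/|\tau_1-\tau_3|$ with $j\in\mathbb N$, then $|N_1-N_3|=j$. So both parities occur for arbitrarily small $h$.
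\end{proof}

Now let $p=4$. Relays 1 and 2 will form an oscillator, relay 4 will record the parity of $n$, and relay 3 will compare the two. Confine $z_4$ to $(-d_4,0)$ and $z_3$ to $I_3=(\max\{a_2,a_3\},a_2+a_3)$. Then
\begin{equation}\label{gate}
\sigma_4(n)=n\bmod2,\qquad\sigma_3(n+1)=\sigma_2(n)\sigma_4(n).
\end{equation}
Indeed, if $\sigma_4(n)=0$, then (\ref{rule}) gives $(\sigma_3,\sigma_4)=(0,1)$ at step $n+1$, and then $(\sigma_3,\sigma_4)=(\sigma_2(n+1),0)$ at step $n+2$.

For the oscillator, choose $0<c<a_1$ and $0<\alpha<a_1/(a_1+a_2)$. Put $\theta_0=a_1-c$ and $\theta_1=\theta_0+a_2$. Choose $k_->0$ and $k_+>\theta_1$, and set
$$
K_2=2(k_-+k_+),\qquad K_1=\alpha K_2,\qquad\beta_1=-\alpha k_-,\qquad\beta_2=c-k_-.
$$
These choices fill an open set of $(\beta_1,\beta_2,K_1,K_2)$. The variables $u=z_1/\alpha$ and $v=z_2-c$ satisfy
\begin{equation}\label{uv}
\begin{aligned}
u(n+1)&=(1-h)u(n)+h\big(K_2\sigma_1(n)-k_-\big),\\
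v(n+1)&=(1-h)v(n)+h\big(K_2\sigma_2(n)-k_-\big).
\end{aligned}
\end{equation}
We take $u(0)=u_0$ and $v(0)=u_0+r$, with $(u_0,r)$ in
$$
Q=\big\{0<u_0<\theta_0,\ |r|<\min\{c,\theta_0\}\big\}.
$$
Let $W$ be the open set of initial states $x_0$ allowed by $Q$ and by the confinements. In the region
\begin{equation}\label{safe}
-d_1<z_1<a_1,\qquad z_2>0,
\end{equation}
the rules (\ref{rule}) and (\ref{gate}) give the following transitions of $(\sigma_1,\sigma_2,\sigma_3)$, where $s\in\{0,1\}$:
\begin{equation}\label{auto}
\begin{aligned}
(0,0,0)&\to(0,0,0)\ \text{ if }u>0,&\qquad(0,0,0)&\to(1,0,0)\ \text{ if }u<0,\\
(1,0,s)&\to(0,1,0)\ \text{ if }v<\theta_s,&(1,0,s)&\to(0,0,0)\ \text{ if }v>\theta_s,\\
(0,1,0)&\to(1,0,\sigma_4).
\end{aligned}
\end{equation}
In case of equality, one of the two alternatives is taken.

So the orbit consists of \emph{pauses}, spent at $(0,0,0)$, and of \emph{bursts}. In the $j$th burst, relay 1 fires at steps $n_{2j-1},n_{2j-1}+2,\dots,n_{2j}$, and relay 2 fires at the steps in between. Define the $j$th \emph{coin} by
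$$
\xi^h_j=1\ \text{ if $n_{2j-1}$ is even},\qquad\xi^h_j=0\ \text{ otherwise}.
$$
Then $\sigma_3=\xi_j^h$ at steps $n_{2j-1}+2,\dots,n_{2j}$, so the coin selects the threshold that ends the burst. If the orbit leaves (\ref{safe}) before a $j$th burst, or has no such burst, we put $\xi_j^h=0$.

Next we define the candidate limits. Given $\xi\in\{0,1\}^{\mathbb N}$, let $X(\cdot;x_0,\xi)$ be the solution of $\dot z=-z+\beta+B\bar\sigma$, written in the variable $x$. Here $\bar\sigma_4=\frac12$, $\bar\sigma_i=0$ for $i>4$, and
$$
(\bar\sigma_1,\bar\sigma_2,\bar\sigma_3)=
\begin{cases}(0,0,0)&\text{on the pause }[t_{2j-2},t_{2j-1}),\text{ which ends when }u=0,\\
\frac12(1,1,\xi_j)&\text{on the burst }[t_{2j-1},t_{2j}),\text{ which ends when }v=\theta_{\xi_j},\end{cases}
$$
with $t_0=0$. Along $X$ we have $v=u+re^{-t}$. As a function of $e^t$, the quantity $e^tu$ has slope $-k_-$ on pauses and $k_+$ on bursts. Hence the numbers $S_l=e^{t_l}$ satisfy
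\begin{equation}\label{S}
S_1=1+\frac{u_0}{k_-},\qquad S_{2j}=\frac{k_+S_{2j-1}-r}{k_+-\theta_{\xi_j}},\qquad S_{2j+1}=S_{2j}+\frac{k_+}{k_-}(S_{2j}-S_{2j-1}).
\end{equation}
Since $S_{2j}/S_{2j-1}\ge(k_+-|r|)/(k_+-\theta_0)>1$, the times $t_l$ increase to infinity, uniformly in $\xi$ and locally uniformly on $Q$. Thus $X$ is continuous in $(x_0,\xi)$. It is injective in $\xi$, because the first coin at which two sequences differ changes the end of a burst. Finally, $0\le u\le\theta_1+|r|<a_1+a_2$ and $v\ge-|r|>-c$. So $X$ stays in (\ref{safe}) with a positive margin.

The coins depend on the switching times at the scale $h$, so we need these times up to an error $o(h)$.

\begin{lemma}\label{steps}
Fix $J\ge1$ and $T>0$, and let $x_0$ range over a compact subset of $W$. For all small $h$, the orbit stays in (\ref{safe}) for at least $J$ complete bursts. With $t_l=t_l(u_0,r,\xi^h)$, there are real numbers
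\begin{equation}\label{omega}
\omega_l=\frac{t_l}h+\gamma_{l0}+\sum_{i=1}^{l-1}\gamma_{li}\Big(n_i-\frac{t_i}h\Big)+O(h),\qquad l\le2J,
\end{equation}
such that $|n_l-\omega_l|\le2$ and, unless $\omega_l\in\Z$,
\begin{equation}\label{round}
n_l=\lfloor\omega_l\rfloor+2\quad(l\text{ odd}),\qquad n_l=\min\{n>\omega_l:\ n\equiv n_{l-1}\bmod2\}\quad(l\text{ even}).
\end{equation}
The numbers $t_l$ and $\gamma_{li}$ are continuous in $(u_0,r)$, and they depend on $h$ only through the first $\lfloor l/2\rfloor$ coins. Moreover,
\begin{equation}\label{close}
\sup_{0\le t\le T}\|x^h(t)-X(t;x_0,\xi^h)\|=O(h).
\end{equation}
\end{lemma}
\begin{proof}
Let $E_n=(1-h)^{-n}$ and $g=K_2/(2-h)$. Note that
$$
hE_{n+1}=E_{n+1}-E_n=\frac{E_{n+1}-E_{n-1}}{2-h}.
$$
Multiply (\ref{uv}) by $E_{n+1}$ and sum over the steps. In the pause before the $j$th burst, we obtain
\begin{equation}\label{pause}
E_nu(n)=u_0+k_--k_-E_n+g\sum_{i<j}\big(E_{n_{2i}+1}-E_{n_{2i-1}-1}\big).
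\end{equation}
In the $j$th burst, for $n\equiv n_{2j-1}\bmod 2$ and $\theta=\theta_{\xi^h_j}$, we obtain
\begin{equation}\label{burst}
E_n\big(v(n)-\theta\big)=u_0+r+k_-+(g-k_--\theta)E_n-gE_{n_{2j-1}}+g\sum_{i<j}\big(E_{n_{2i}}-E_{n_{2i-1}}\big).
\end{equation}
The right-hand sides are affine in $E_n$, with slopes $-k_-<0$ and $g-k_--\theta>k_+-\theta_1>0$.

We argue by induction on $l$, assuming that $n_i=t_i/h+O(1)$ for $i<l$. We use (\ref{pause}) if $l=2j-1$ and (\ref{burst}) if $l=2j$. Write $E_n=\exp(\kappa(h)nh)$, where $\kappa(h)=-h^{-1}\log(1-h)$ is analytic at $0$ and $\kappa(0)=1$. When $h=0$ and $hn_i$ is replaced by $t_i$, the two formulas are the integrated equations of $X$, and their right-hand sides vanish at $E_n=S_l$. Hence, for small $h$, the right-hand side changes sign at a single real value
$$
n=\omega_l=h^{-1}\Phi_l(hn_1,\dots,hn_{l-1},h).
$$
The function $\Phi_l$ is smooth near $(t_1,\dots,t_{l-1},0)$, jointly with $(u_0,r)$, and takes the value $t_l$ there. Taylor's formula gives (\ref{omega}). In particular, $\omega_l=t_l/h+O(1)$.

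Continue the current firing pattern up to step $\lfloor\omega_l\rfloor+3$. By Lemma \ref{avg}, the resulting sequence is within $O(h)$ of $X$, so it stays in (\ref{safe}). At the first step of a burst the relevant test is $v<\theta_0$, which holds because $v=re^{-t_{2j-1}}+O(h)$. By (\ref{auto}), the continued sequence is therefore the true orbit until the first test after the sign change, or at it in case of a tie. This gives $|n_l-\omega_l|\le2$ and (\ref{round}), and completes the induction.

All estimates are uniform, since there are finitely many words of $J$ coins. Finally, we choose $J$ so large that $t_{2J}>T+1$ for all $\xi$, and Lemma \ref{avg} gives (\ref{close}).
\end{proof}

For $r=0$, the lengths of the bursts and of the subsequent pauses take finitely many values, so the times $t_l$ satisfy many rational relations. The next lemma shows that the decaying offset $re^{-t}$ removes all of them.

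\begin{lemma}\label{indep}
Let $r\ne0$, $\xi\in\{0,1\}^{\mathbb N}$ and $q\in\Z^L\setminus\{0\}$. Then the function $F(u_0)=\sum_{l\le L}q_lt_l(u_0,r,\xi)$ has finitely many critical points.
\end{lemma}
\begin{proof}
By (\ref{S}), we can write $S_l=A_l(S_1-\rho_lr)$, where $A_l$ and $\rho_l$ do not depend on $(u_0,r)$. Here $A_1=1$, $\rho_1=0$, and
\begin{align*}
A_{2j}&=\frac{k_+A_{2j-1}}{k_+-\theta_{\xi_j}},&\rho_{2j}&=\rho_{2j-1}+\frac1{k_+A_{2j-1}},\\
A_{2j+1}&=A_{2j}+\frac{k_+}{k_-}(A_{2j}-A_{2j-1}),&\rho_{2j+1}&=\rho_{2j}+\frac1{k_-A_{2j+1}}.
\end{align*}
Both sequences are strictly increasing. Hence
$$
F'(u_0)=\frac1{k_-}\sum_{l\le L}\frac{q_l}{S_1-\rho_lr}
$$
is a sum of simple fractions in $S_1$ with distinct poles. It is therefore a nonzero rational function.
\end{proof}

We call $(u_0,r)$ \emph{nonresonant} if $t_1,t_2,\dots$ are linearly independent over $\mathbb Q$ for every $\xi$. For fixed $r\ne0$ there are only countably many functions $F$, because each depends on finitely many coins, and each has finitely many zeros. So all but countably many $u_0$ give a nonresonant pair.

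\begin{theorem}\label{main}
Let $D$ be symmetric positive definite, with an induced path on four vertices in its graph. Take $\lambda_0$ and $(b,B)$ as above, so that $(b,B)$ ranges over a nonempty open set of data satisfying Assumption 2. Let $\xi$ be a sequence of independent fair coins.

(i) Let $x_0\in W$ have a nonresonant $(u_0,r)$, as almost every $x_0\in W$ does. Then each word in $\{0,1\}^J$ equals $(\xi_1^h,\dots,\xi^h_J)$ for a set of step sizes of density $2^{-J}$. If $1/h$ is uniform on $(1,H)$, then $x^h$ converges in law to $X(\cdot;x_0,\xi)$ as $H\to\infty$. The limit trajectories of (\ref{E}) form exactly the Cantor set $\{X(\cdot;x_0,\xi'):\xi'\in\{0,1\}^{\mathbb N}\}$.

(ii) Let $x_0$ be random, with any probability density on $W$, and independent of $\xi$. Then $x^h$ converges in law to $X(\cdot;x_0,\xi)$ as $h\to0$.
\end{theorem}
\begin{proof}
We treat the two settings together. In both, $h\to0$ in probability. Fix a word $\xi'\in\{0,1\}^J$, and let $t_l$ and $\gamma_{li}$, $l\le2J$, be the functions of $(u_0,r)$ associated with it. Put $\phi^h=(t_l/h)_{l\le2J}$.

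We first show that $\phi^h$ is asymptotically uniform modulo 2 and independent of $x_0$. For $q\ne0$ we have $\langle q,\phi^h\rangle=F/h$, with $F$ as in Lemma \ref{indep}. In setting (i), $F\ne0$, and so
$$
\frac1{H-1}\int_1^He^{i\pi Fs}\,ds\to0.
$$
In setting (ii), we need $\int_Q\varrho\,e^{i\pi F/h}\,du_0\,dr\to0$ for $\varrho\in L^1(Q)$. For fixed $r\ne0$, Lemma \ref{indep} allows us to use $F$ as the variable of integration on each of finitely many intervals. The inner integral then tends to zero for almost every $r$ by the Riemann--Lebesgue lemma, and dominated convergence applies. Weyl's criterion gives the claim.

Now let $x_0\in W$ and $\phi\in\R^{2J}$. Define recursively
$$
\tilde\omega_l=\phi_l+\gamma_{l0}+\sum_{i=1}^{l-1}\gamma_{li}(\nu_i-\phi_i),
$$
where the integer $\nu_l$ is obtained from $\tilde\omega_l$ and $\nu_{l-1}$ by the rule (\ref{round}). Let $G$ be the set of $(x_0,\phi)$ such that no $\tilde\omega_l$ is an integer, and such that $\nu_{2j-1}$ is even exactly when $\xi'_j=1$. The $\nu_l$ are locally constant near points of $G$, so $G$ is open.

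Adding 2 to $\phi_i$ adds 2 to $\tilde\omega_i$ and $\nu_i$ and changes nothing else. So we may regard $G$ as a subset of $W\times(\R/2\Z)^{2J}$. Once $x_0,\phi_1,\dots,\phi_{l-1}$ are fixed, $\tilde\omega_l$ is a translate of $\phi_l$. Thus each odd $l$ restricts $\phi_l$ to half of the circle, and each even $l$ removes a null set. Every $x_0$-section of $G$ therefore has normalized measure $2^{-J}$.

On a compact set $G'\subset G$, the numbers $\tilde\omega_l$ stay at a positive distance from $\Z$. Suppose that $(x_0,\phi^h)\in G'$ and that $h$ is small. We claim that $n_l=\nu_l$ for all $l\le2J$. If this holds for the indices below $l$, then the first $\lfloor l/2\rfloor$ coins agree with $\xi'$. So (\ref{omega}) gives $\omega_l=\tilde\omega_l+O(h)$, and (\ref{round}) gives $n_l=\nu_l$. In particular, $(\xi_1^h,\dots,\xi_J^h)=\xi'$.

Exhausting $G$ by relatively compact open sets, we obtain, for every bounded continuous $\chi\ge0$,
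$$
\liminf\ \mathbb E\big[\chi(x_0)\,1_{\{(\xi_1^h,\dots,\xi_J^h)=\xi'\}}\big]\ge2^{-J}\,\mathbb E[\chi(x_0)].
$$
The $2^J$ expectations on the left add up to $\mathbb E[\chi(x_0)]$, so each of them converges to the right-hand side. This proves the statement on densities and shows that $(x_0,\xi^h)$ converges in law to $(x_0,\xi)$. The convergence of $x^h$ follows from (\ref{close}) and the continuity of $X$.

Finally, in setting (i), every limit trajectory has the form $X(\cdot;x_0,\xi')$, by (\ref{close}) and the compactness of $\{0,1\}^{\mathbb N}$. Each of these is attained, because every finite word occurs for arbitrarily small $h$.
\end{proof}

The same oscillator shows that the diagonal case is exceptional.

\begin{corollary}\label{edge}
Let $D$ be symmetric positive definite. The limit trajectories of (\ref{E}) converge as $t\to\infty$ for all data satisfying Assumption 1 if and only if $D$ is diagonal.
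\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{tame}(i). If $D$ is not diagonal, use the construction of the oscillator with $p=2$, so that $a_2=0$ and only relays 1 and 2 fire. The transitions of $(\sigma_1,\sigma_2)$ are those of (\ref{auto}) with $\theta_1=\theta_0$, and the proof of Lemma \ref{steps} is unchanged. So $x^h$ converges to a trajectory with $v(t_{2j})=\theta_0>0$ and $v(t_{2j-1})\to0$.
\end{proof}

\section{Applications to path tracking and diffusion limits}\label{s4}

The coins act on the third coordinate as a control input. We keep the numbering of the induced path, and put $R=\frac12\min\{|D_{23}|,|D_{34}|\}$ and $w^h(t)=x^h_3(t)-x^h_3(0)$.

\begin{theorem}\label{univ}
Let $D$ be as in Theorem \ref{main}.

(i) For all $L,\varepsilon>0$ there are data $(b,B,x_0,\lambda_0)$ satisfying Assumption 2 with the following property. For every $L$-Lipschitz path $\zeta:[0,\infty)\to[-R,R]$ with $\zeta(0)=0$ and every $T>0$, the set of step sizes such that
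$$
\sup_{0\le t\le T}|w^h(t)-\zeta(t)|<\varepsilon
$$
has positive lower density. In particular, it contains arbitrarily small $h$.

(ii) For every $\varsigma>0$ there is a sequence of such data, indexed by $k$, and there are paths $w^{h,k}$ which coincide with $w^h$ until it leaves $[-R,R]$, with the following property. If $1/h$ is uniform on $(1,H)$, then, as $H\to\infty$ and afterwards $k\to\infty$, $w^{h,k}$ converges in law to the Ornstein--Uhlenbeck process
$$
dw=-w\,dt+\varsigma\,d\mathcal W,\qquad w(0)=0,
$$
where $\mathcal W$ is a standard Brownian motion.
\end{theorem}
\begin{proof}
Fix $c$ and $\alpha$. Take $k_-=k_+=k$ large, and a nonresonant $(u_0,r)$ with $u_0,|r|<1/k$. By (\ref{S}), $t_1=O(k^{-2})$. Moreover, the $j$th burst and the following pause both have length $\theta_{\xi_j}/k+O(k^{-2})$, uniformly in $j$ and $\xi$. In particular, each cycle $[t_{2j-1},t_{2j+1}]$ has length at most $\tau=3\theta_1/k$.

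Let $\Theta=\theta_0+\theta_1$ and let $z^*$ be the midpoint of $I_3$. We drop the confinement of $z_3$ and take instead
$$
z_3(0)=z^*,\qquad\beta_3=z^*-\frac{K_3\theta_1}{4\Theta},
$$
with $K_3$ to be chosen. Consider the modified scheme in which (\ref{gate}) is imposed regardless of $z_3$. Lemma \ref{steps} and Theorem \ref{main} hold for it, since the confinement of $z_3$ was used only to obtain (\ref{gate}). The condition $z_3\in I_3$ means $|w^h|<2R$, so the two schemes agree until $|w^h|$ reaches $2R$.

Along $X$, the variable $w=2(z_3-z^*)$ satisfies $\dot w=-w+\dot Y$, where
$$
Y(t)=2K_3\int_0^t\Big(\bar\sigma_3(s)-\frac{\theta_1}{4\Theta}\Big)ds.
$$
We have $|\dot Y|\le K_3$, and the lengths computed above give
\begin{equation}\label{inc}
Y(t_{2j+1})-Y(t_{2j-1})=\frac{K_3}k\Big((2\xi_j-1)\frac{\theta_0\theta_1}\Theta+O(k^{-1})\Big).
\end{equation}

(i) We may assume $\varepsilon<R$. Fix $K_3>3(L+2R)\Theta/\theta_0$ and put $\Lambda=K_3+L+2R$. Fix $k$ so large that $4\Lambda\tau<\varepsilon$, and that the increment (\ref{inc}) has the sign of $2\xi_j-1$ and modulus greater than $(L+2R)\tau$. These choices do not depend on $\zeta$ or $T$.

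Let $e=w-\zeta$. As long as $|w|\le2R$, we have $|\dot e-\dot Y|\le L+2R$. Hence $|\dot e|\le\Lambda$, and the increment of $e$ over the $j$th cycle has the sign of $2\xi_j-1$. Choose $\xi_j=1$ if $e(t_{2j-1})\le0$, and $\xi_j=0$ otherwise. This is legitimate, because $e(t_{2j-1})$ depends only on the earlier coins. By induction, $|e(t_{2j-1})|\le\Lambda\tau$ for all $j$, and $|e|\le2\Lambda\tau<\varepsilon/2$ at all times. In particular, $|w|$ never reaches $2R$.

Take $J$ with $t_{2J}>T+1$. The step sizes whose first $J$ coins are $\xi_1,\dots,\xi_J$ have density $2^{-J}$. For all small ones, (\ref{close}) shows that the modified scheme satisfies $|w^h-\zeta|<\varepsilon$ on $[0,T+1]$. Then $|w^h|<2R$ there, so it coincides with (\ref{E}) on $[0,T]$.

(ii) Take $K_3=\varsigma\sqrt k\,\Theta^{3/2}/(\theta_0\theta_1)$, and let $w^{h,k}$ be given by the modified scheme. As $H\to\infty$, it converges in law to $w$ driven by fair coins. The increment (\ref{inc}) is now
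$$
\varsigma\sqrt{\Theta/k}\,(2\xi_j-1)+O(k^{-3/2}).
$$
A bounded time interval contains $O(k)$ cycles, so the accumulated error is $O(k^{-1/2})$. The same bound holds for the oscillation of $Y$ on $[0,t_1]$ and within a cycle.

The cycle lengths are $2\theta_{\xi_j}/k+O(k^{-2})$, and $2\theta_{\xi_j}$ has mean $\Theta$. By the law of large numbers, the number $M_k(t)$ of cycles completed by time $t$ satisfies $\Theta M_k(t)/k\to t$, locally uniformly in probability. Donsker's theorem and this time change show that $Y$ converges in law to $\varsigma\mathcal W$. The conclusion follows, since $w(t)=Y(t)-\int_0^te^{s-t}Y(s)\,ds$ depends continuously on $Y$.
\end{proof}

\section{Numerical example}\label{s5}

The values below come from the formulas of Section \ref{s3} rather than from a simulation. Take $C=I$, $f(x)=x-b$, $\lambda_0=-\one$ and
$$
D=\begin{pmatrix}2&-1&0&0\\-1&2&-1&0\\0&-1&2&-1\\0&0&-1&2\end{pmatrix},\quad
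B={\rm diag}\big(2,8,\tfrac12,1\big),\quad
b=\begin{pmatrix}2\\5\\3\\-1\end{pmatrix},\quad
x_0=\begin{pmatrix}1+\pi/20\\3/2+\pi/5\\3\\-1\end{pmatrix}.
$$
The solution of $(\mathcal L)$ converges exponentially to $x^*=(\frac23,-\frac13,\frac52,-1)^T$, where $\lambda^*=(-\frac23,-\frac23,-1,0)^T$.

These data correspond to $c=\frac12$, $\alpha=\frac14$, $k_\pm=2$, $u_0=\pi/10$ and $r=\frac14$. The pair $(u_0,r)$ is nonresonant. Indeed, a relation $\sum q_lt_l=0$ would give $\prod_l\big(A_l(S_1-\rho_lr)\big)^{q_l}=1$. This is a nontrivial equation with rational coefficients for the transcendental number $S_1=1+\pi/20$.

The second coordinate of the scheme thus rises and falls repeatedly, and its $j$th peak has height $2+2\xi_j^h+O(h)$. The first burst starts at step $n_1=\lfloor-\log S_1/\log(1-h)\rfloor+2$, which gives
$$
\begin{array}{c|ccc}
h&10^{-3}&10^{-4}&10^{-5}\\\hline
n_1&147&1460&14591\\
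\text{first peak}&\approx2&\approx4&\approx2
\end{array}
$$
By Theorem \ref{main}, further refinement never stabilizes the result. Each sequence of $J$ peak heights in $\{2,4\}$ appears for a set of step sizes of density $2^{-J}$.

\section{Conclusions}\label{s6}

With a nonzero feedthrough, reducing the step size does not repair the explicit scheme. For diagonal $D$ it solves a different monotone inclusion. With four relays coupled along a path, the limit can be a random process, even though the underlying system is a strongly convex gradient flow.

Our proofs that no deterministic limit exists use the zero entries of $D$, which keep the phase of a newly activated relay independent of the relays already chattering. We do not know whether random limits occur on an open set of matrices without zero entries. We also do not know whether every induced path on three vertices supports infinitely many independent coins.

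\end{document}
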